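\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{booktabs}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{example}{Example}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\Y}{\mathbf{Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\MM}{\mathcal{M}}

\begin{document}

\begin{center}
\textbf{\large On genuine and continuous estimators of a distribution function, exact minimax risks, and the ranks of spacings}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study minimax estimation of a continuous distribution function when the estimate must be a genuine distribution function, or continuous, or both. The classical invariance principle fails in these problems: the best invariant genuine estimator is not minimax, and no invariant estimator is a continuous distribution function. We prove a replacement for it. For every sample size and every continuous convex invariant loss, a minimax estimator exists and is obtained by averaging a rule which depends only on a random ranking of spacings. We then find the minimax genuine estimator in closed form for all convex integrated losses $\int\rho(\tau(d)-\tau(F))\,dF$. Under Cram\'er--von Mises loss and for all $n\ge2$, the minimax risk among estimators which are continuous distribution functions is exactly $\frac1{6(n+2)}+\frac1{(n+1)(n+2)^2}$. It is attained by an explicit estimator which has a density and which improves on the empirical distribution function at every continuous $F$. Illustrations are given for nomination sampling.
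\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent observations from an unknown continuous distribution function (cdf) $F$ on $\RR$, with order statistics $\Y=(Y_1,\ldots,Y_n)$. A flexible way of assessing an estimate $d$ of $F$ is through the integrated loss
\begin{equation}\label{loss}
L_{\rho,\tau}(d,F)=\int_\RR\rho\big(\tau(d(t))-\tau(F(t))\big)\,dF(t),
\end{equation}
where $\rho$ is strictly bowl-shaped and $\tau$ is continuous and strictly increasing on $[0,1]$. The problem is invariant under increasing transformations of the line, and the invariant estimators are step functions with a fixed level $u_i$ between $Y_i$ and $Y_{i+1}$ (Aggarwal, 1955). The minimaxity of the best invariant estimator $d^*$ was a long-standing conjecture. It was proved for various losses by Yu and Chow (1991), Yu (1992), Yu and Phadia (1992) and St\k{e}pie\'n-Baran (2010). Jafari Jozani, Leblanc and Marchand (2013) introduced the class \eqref{loss} and proved it for H\"older continuous $\tau$ and bounded $\rho'$.

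These theorems allow any nondecreasing function with values in $[0,1]$ as an estimate, and their solution lies outside the parameter space in two ways. It has jumps, and it is not a genuine cdf, because its extreme levels satisfy $u_0^*>0$ and $u_n^*<1$. Jafari Jozani et al.\ (2013) offer two remedies for the second defect. One is the best invariant genuine estimator $d_c^*$, which resets the extreme levels to $0$ and $1$. The other is to change the loss to a balanced one. This leaves open a basic question. Under the original loss, what is the minimax estimator among those that are cdf's, or among those that are continuous cdf's like $F$ itself?

Continuous estimators have a large literature of their own, most of it asymptotic; see Read (1972) on interpolation, Azzalini (1981) on kernels, and Babu, Canty and Chaubey (2002) on Bernstein polynomials. Guarantees over all continuous $F$ are more delicate. Zieli\'nski (2007) showed that standard kernel estimators satisfy no inequality of Dvoretzky--Kiefer--Wolfowitz type, and that a sample-dependent bandwidth repairs this. We know of no exact minimax result for continuous estimators in Aggarwal's problem. Nor do we know of one for genuine estimators, apart from losses for which $d^*$ is already genuine.

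Section 2 gives our general answer (Theorem \ref{main}). Adjoin the point $t$ to the sample and rank the resulting $n+2$ spacings by a size-biased lottery. It suffices to consider averages of rules which see only this ranking and the rank of $t$. Continuity and the tail conditions become linear equations, and the minimax problem becomes a convex minimization in finitely many variables. Kolmogorov--Smirnov loss is covered along with \eqref{loss}. The lower bound follows the strategy of Yu and Chow (1991), who found distributions under which a given estimator is nearly invariant. Ordinary ranks are too coarse for our purpose, and we use the dual Ramsey theorem of Graham and Rothschild (1971). Rankings of gaps play a similar role in Blass's (1981) partition theorem for perfect sets.

In Section 3, we show that $d_c^*$ is uniformly dominated, and we identify a minimax genuine estimator for every convex $\rho$ and every $\tau$ (Theorem \ref{genuine}). In Section 4, we solve the two problems involving continuity under Cram\'er--von Mises loss (Theorem \ref{cvm}). Section 5 deals with nomination sampling and Section 6 contains concluding remarks. All proofs are in the Appendix.

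\section{An invariance principle for restricted action spaces}

\subsection{Preliminaries and spacing rules}

Throughout, $n\ge2$, $N=n+1$, and $\FF$ is the set of continuous cdf's. An estimator is a Borel function $d(\Y;t)$ with values in $[0,1]$ which is nondecreasing in $t$. Its risk is $R(d,F)=\EE_FL(d(\Y;\cdot),F)$. We consider three classes $\DD_J$ of estimators, indexed by sets $J$ whose meaning will appear in \eqref{pool}:
\begin{center}
\begin{tabular}{lll}
\toprule
name & requirement on each estimate & $J$\\
\midrule
genuine & it is a cdf & $\{0,N\}$\\
continuous & it is continuous in $t$ & $\{1,\ldots,n\}$\\
proper & it belongs to $\FF$ & $\{0,\ldots,N\}$\\
\bottomrule
\end{tabular}
\end{center}

Let $\MM$ be the set of nondecreasing functions from $(0,1)$ to $[0,1]$, viewed as a compact subset of $L^1(0,1)$. Write $F^{-1}(u)=\inf\{t:F(t)\ge u\}$. By a \emph{continuous invariant loss} we mean
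\[
L(d,F)=\Lambda(d\circ F^{-1}),\qquad \Lambda:\MM\to\RR\ \text{continuous}.
\]
We call it \emph{convex} if $b\mapsto\Lambda(\tau^{-1}\circ b)$ is convex for some continuous strictly increasing $\tau$ on $[0,1]$. For a convex loss nothing is gained by randomizing or by using the unordered sample, since averaging $\tau(d)$ preserves each $\DD_J$ and does not increase the risk.

\begin{example}
Loss \eqref{loss} has $\Lambda(a)=\int_0^1\rho(\tau(a(u))-\tau(u))\,du$. It is continuous when $\rho$ is, and convex when $\rho$ is. This remains true with any integrable weight $H(u)\ge0$. Kolmogorov--Smirnov loss has $\Lambda(a)=\sup_u|a(u)-u|$, which is convex. It is also continuous. Indeed, convergence in $\MM$ implies convergence at continuity points of the limit, and the supremum is within $\delta$ of the maximum over any grid of mesh $\delta$.
\end{example}

A fixed increasing homeomorphism from $\RR$ to $(0,1)$ changes neither the classes nor the risks. Except in Theorem \ref{genuine}, we therefore take $(0,1)$ as the sample space.

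Points $0<z_1<\cdots<z_K<1$ divide $[0,1]$ into the cells
\[
[0,z_1],\ (z_1,z_2],\ \ldots,\ (z_K,1],
\]
which we label $0,\ldots,K$. Let $\Pi_K$ be the set of orderings $\pi=(\pi_0,\ldots,\pi_K)$ of these labels. For a dense sequence $\eta=(\eta_1,\eta_2,\ldots)$ in $[0,1]$, let $\pi_\eta(z)\in\Pi_K$ list the cells in the order in which $\eta$ first visits them. The last cell in the list should be thought of as the shortest.

Write $z_{-k}$ for $z$ with $z_k$ deleted. The deletion merges cells $k-1$ and $k$. Accordingly, for $\sigma\in\Pi_K$, define $\sigma^k\in\Pi_{K-1}$ by giving the merged cell the label $k-1$ and the earlier of the two places, and lowering the higher labels by one. Then $\pi_\eta(z_{-k})=\pi_\eta(z)^k$.

A \emph{spacing rule} is an array $v=(v_r(\pi):1\le r\le N,\ \pi\in\Pi_N)$ of numbers in $[0,1]$ such that
\begin{equation}\label{mono}
v_k(\sigma^l)\le v_{l-1}(\sigma^k)\qquad\text{for all }\sigma\in\Pi_{N+1},\quad 1\le k<l\le N+1.
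\end{equation}
With the conventions $v_0=0$ and $v_{N+1}=1$, let $\VV_J$ be the polytope of spacing rules for which
\begin{equation}\label{pool}
v_j(\pi)=v_{j+1}(\pi)\qquad\text{whenever }\pi_N=j\in J.
\end{equation}

For $y_1<\cdots<y_n$ and $t$ distinct from the $y_i$, let $z$ be the ordered union of $y$ and $t$, with $t=z_r$, and set
\[
d_{v,\eta}(y;t)=v_r(\pi_\eta(z)).
\]
Condition \eqref{mono} says that this is nondecreasing in $t$. Let $Q(v,\eta)$ be the risk of $d_{v,\eta}$ at the uniform distribution, and put $\bar Q(v)=\sup_\eta Q(v,\eta)$, the supremum being over dense sequences.

Finally, for a convex loss, we average over an i.i.d.\ uniform sequence $\eta$. If $g_0,\ldots,g_N$ are the lengths of the cells of $z$, the ordering $\pi_\eta(z)$ then has the size-biased, or Plackett--Luce, distribution (Plackett, 1975), and we obtain
\begin{equation}\label{dv}
d_v(y;t)=\tau^{-1}\Big(\sum_{\pi\in\Pi_N}P_g(\pi)\,\tau(v_r(\pi))\Big),\qquad
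P_g(\pi)=\prod_{i=0}^{N-1}\frac{g_{\pi_i}}{g_{\pi_i}+\cdots+g_{\pi_N}}.
\end{equation}
At $t=y_i$ we use the right limit. On the null event of tied observations we put $d_v(y;t)=t$.

\subsection{The minimax theorem}

The first lemma turns spacing rules into estimators. The second, which is the harder one, goes in the opposite direction.

\begin{lemma}\label{smooth}
Let the loss be continuous, invariant and convex. If $v\in\VV_J$, then $d_v\in\DD_J$ and $\sup_{F\in\FF}R(d_v,F)\le\bar Q(v)$.
\end{lemma}
\begin{proof}
See Section \ref{p.smooth}.
\end{proof}

\begin{lemma}\label{reduce}
For every $d\in\DD_J$ there is a $v\in\VV_J$ such that $\bar Q(v)\le\sup_{F\in\FF}R(d,F)$ for all continuous invariant losses.
\end{lemma}
\begin{proof}
See Section \ref{p.reduce}.
\end{proof}

\begin{thm}\label{main}
Let the loss be continuous, invariant and convex. For each of the genuine, continuous and proper classes,
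\[
\inf_{d\in\DD_J}\ \sup_{F\in\FF}R(d,F)=\min_{v\in\VV_J}\bar Q(v),
\]
and $d_v$ is minimax in $\DD_J$ whenever $v$ attains the minimum. The function $\bar Q$ is convex in the variables $\tau(v_r(\pi))$.
\end{thm}
\begin{proof}
See Section \ref{p.main}.
\end{proof}

\begin{rem}
The proof of Lemma \ref{reduce} uses only uniform distributions on finite unions of intervals. All our minimax values are therefore unchanged if $F$ is known to have a density.
\end{rem}

\section{Minimax genuine estimators under integrated losses}

We now specialize to \eqref{loss}. We assume that $\rho(0)=0<\rho(z)$ for $z\ne0$, and that $\rho$ is either convex, or continuously differentiable with $z\rho'(z)>0$ for $z\neq0$. Put
\[
\ell(a,u)=\rho(\tau(a)-\tau(u)),\qquad \ell_i(a)=\EE\,\ell(a,T_i),\qquad T_i\sim\text{Beta}(i+1,n-i+1).
\]
The levels $u_0^*\le\cdots\le u_n^*$ of $d^*$ minimize $\ell_0,\ldots,\ell_n$, and $d^*$ has constant risk $R^*=N^{-1}\sum_i\ell_i(u_i^*)$ (Jafari Jozani et al., 2013, Theorem 1). Define
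\begin{gather*}
\Delta_-=\frac{\ell_0(0)-\ell_0(u_0^*)}N,\qquad\Delta_+=\frac{\ell_n(1)-\ell_n(u_n^*)}N,\\
\Gamma=\frac{\min_a\{\ell_0(a)+\ell_1(a)\}-\ell_0(u_0^*)-\ell_1(u_1^*)}N.
\end{gather*}
The best invariant genuine estimator $d_c^*$ has constant risk $R^*+\Delta_-+\Delta_+$.

\begin{cor}\label{lower}
The numbers $\Delta_-,\Delta_+,\Gamma$ are positive. Every genuine estimator has maximum risk at least $R^*+\max(\Delta_-,\Delta_+)$, and every continuous estimator has maximum risk at least $R^*+\Gamma$. In particular, no genuine estimator and no continuous estimator is minimax in the unrestricted problem.
\end{cor}
\begin{proof}
See Section \ref{p.lower}.
\end{proof}

The lower bound charges for one tail, whereas $d_c^*$ pays for both. It is the lower bound that is sharp. On the original scale $\RR$, let $X^*=\max_i|X_i|$ and
\[
d^\flat(\Y;t)=\begin{cases}0&\text{if }t<-X^*,\\ d^*(\Y;t)&\text{if }-X^*\le t<X^*,\\ 1&\text{if }t\ge X^*.\end{cases}
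\]
This is a genuine estimator. Like Brown's (1988) improvement on $d^*$ under Cram\'er--von Mises loss, it breaks invariance by choosing an origin, and any origin will do.

\begin{thm}\label{genuine}
Consider loss \eqref{loss}.
\begin{enumerate}
\item[(a)] We have $\sup_FR(d^\flat,F)<R^*+\Delta_-+\Delta_+$. Thus $d^\flat$ strictly dominates every invariant genuine estimator, and none of these is minimax among genuine estimators.
\item[(b)] If $\rho$ is convex, then $d^\flat$ is minimax among genuine estimators, and the minimax risk is $R^*+\max(\Delta_-,\Delta_+)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{p.genuine}.
\end{proof}

\begin{example}[Log-odds]
Take $\rho(z)=z^2$ and the unbounded function $\tau(u)=\log\{u/(1-u)\}$, for which $d^*$ has finite risk. Replacing $\ell$ by $\min(\ell,C)$ gives a continuous invariant loss in which the level $0$ always costs $C$. Inequality \eqref{comb} of the Appendix then bounds the maximum risk of any genuine estimator below by $C/N$. As $C$ is arbitrary, every genuine estimator has infinite maximum risk under the log-odds loss.
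\end{example}

\section{Minimax continuous estimators under Cram\'er--von Mises loss}

Let $L(d,F)=\int(d-F)^2\,dF$. Here $u_i^*=(i+1)/(n+2)$, and
\[
R^*=\frac1{6(n+2)},\qquad \Delta_-=\Delta_+=\Delta:=\frac1{(n+1)(n+2)^2},\qquad\Gamma=\frac\Delta2 .
\]

For $Y_i<t<Y_{i+1}$, with $Y_0=0$ and $Y_N=1$, let $g_0,\ldots,g_N$ be the successive spacings of $0,Y_1,\ldots,Y_i,t,Y_{i+1},\ldots,Y_n,1$. Given $J$ and constants $s_j\in[0,1]$, consider the estimator
\begin{equation}\label{explicit}
d(\Y;t)=\frac{i+1-(1-s_i)\,\theta_i+s_{i+1}\,\theta_{i+1}}{n+2},
\end{equation}
where $\theta_j=0$ for $j\notin J$, and
\[
\theta_j=\int_0^\infty g_je^{-g_jx}\prod_{l\in J\setminus\{j\}}(1-e^{-g_lx})\,dx\qquad\text{for } j\in J.
\]
It is a piecewise rational function of $t$ passing through the points $(Y_j,(j+s_j)/(n+2))$. We use two versions.

The estimator $d^\circ$ has $J=\{1,\ldots,n\}$ and $s_j=1/2$ for all $j$.

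The estimator $d^\sharp$ has $J=\{0,\ldots,N\}$ and $s_j=\frac12-\kappa_j$. Here $\kappa_{N-j}=-\kappa_j$ for all $j$ and, for $j<N/2$,
\begin{equation}\label{kappa}
\kappa_j=\frac12,\ \frac1{10},\ \frac1{50},\ 0\qquad\text{according as}\qquad j=0,\ j=1,\ j=2,\ j\ge3 .
\end{equation}

\begin{thm}\label{cvm}
Under Cram\'er--von Mises loss, the following hold for every $n\ge2$.
\begin{enumerate}
\item[(a)] The estimator $d^\circ$ is continuous and is minimax among continuous estimators. The minimax risk is
\[
\frac1{6(n+2)}+\frac1{2(n+1)(n+2)^2}.
\]
\item[(b)] The estimator $d^\sharp$ is proper and is minimax among proper estimators, and even among genuine ones. The minimax risk is
\[
\frac1{6(n+2)}+\frac1{(n+1)(n+2)^2}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{p.cvm}.
\end{proof}

So once the estimate must be a cdf, continuity costs nothing more. The constants $1/10$ and $1/50$ are a convenient choice which works for all $n$ at once.

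\begin{rem}
Being continuous and piecewise rational, each estimate $d^\sharp(\Y;\cdot)$ has a density. By Theorem \ref{cvm}, its risk at every continuous $F$ is smaller, by at least $\Delta$, than that of any invariant genuine estimator. This includes the empirical cdf $F_n$, whose risk is $1/(6n)$. Smoothing can therefore improve on $F_n$ at each sample size $n\ge2$ with no smoothness assumption on $F$. Table \ref{tab} gives some values.
\end{rem}

\begin{table}[h]
\begin{center}
\begin{tabular}{cccccc}
\toprule
$n$ & $d^*$ & $d^\circ$ & $d^\flat$ and $d^\sharp$ & $d_c^*$ & $F_n$\\
\midrule
2 & 0.0417 & 0.0521 & 0.0625 & 0.0833 & 0.0833\\
5 & 0.0238 & 0.0255 & 0.0272 & 0.0306 & 0.0333\\
10 & 0.0139 & 0.0142 & 0.0145 & 0.0152 & 0.0167\\
\bottomrule
\end{tabular}
\caption{Maximum risks under Cram\'er--von Mises loss.}\label{tab}
\end{center}
\end{table}

\section{Application to nomination sampling}

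Suppose that each $X_i$ is an order statistic of fixed rank in a set of $k$ independent draws from a parent distribution on $\RR$. The parent cdf is then $\tau(F)$ for a known increasing homeomorphism $\tau$ of $[0,1]$. Following Jafari Jozani et al.\ (2013), we estimate it under the loss $\int(d-\tau(F))^2\,dF$. Put $m_i=\EE\,\tau(T_i)$. By Theorem \ref{genuine}, the estimator $\tau(d^\flat)$ is minimax among genuine estimators of the parent cdf, with maximum risk
\[
\frac1{n+1}\Big\{\sum_{i=0}^n\operatorname{Var}\tau(T_i)+\max(m_0,1-m_n)^2\Big\}.
\]

\subsection{Maxima-nomination sampling}

Here $\tau(u)=u^{1/k}$ and $m_i=\prod_{j=i+1}^{n+1}j/(j+1/k)$. For $n=14$ and $k=5$, we have $R^*\approx0.0033$, while the minimax risk among genuine estimators is about $0.0220$. The tail requirement multiplies the attainable risk by more than six. On a half-line, the same holds if estimates may not put an atom at the left end point.

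\subsection{Median-nomination sampling}

For odd $k$, the function $\tau$ is the quantile function of the $\text{Beta}(\frac{k+1}2,\frac{k+1}2)$ distribution, and $\Delta_-=\Delta_+$. For $n=10$ and $k=5$, the weights tabulated by Jafari Jozani et al.\ (2013) give $R^*\approx0.006$. The best invariant genuine estimator has risk about $0.014$, and $\tau(d^\flat)$ has maximum risk about $0.010$.

\section{Concluding remarks}

When estimates are required to resemble the unknown $F$, ranks of observations no longer suffice for minimaxity, but rankings of spacings do. We have solved the reduced problem in closed form for genuine estimators under all convex losses \eqref{loss}, and for continuous and proper estimators under Cram\'er--von Mises loss. In the remaining convex cases, including Kolmogorov--Smirnov loss, Theorem \ref{main} gives the existence and form of a minimax estimator, but we have no closed formula for its risk. We make no claim of uniqueness or admissibility for $d^\flat$, $d^\circ$ or $d^\sharp$.

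\section{Appendix}

For an estimator $d$ and $z_1<\cdots<z_N$, write
\[
d_r(z)=d(z_{-r};z_r)\quad(1\le r\le N),\qquad d_0=0,\qquad d_{N+1}=1.
\]
Let $U_1<\cdots<U_N$ be the order statistics of $N$ independent uniform variables, and let $Z_r=F^{-1}(U_r)$. The variable of integration in \eqref{loss} acts as an extra observation, whose rank is uniform and independent of the pooled order statistics. Hence, for integrated losses,
\begin{equation}\label{risk}
\begin{split}
R(d,F)&=\frac1N\sum_{r=1}^N\EE\,\ell(d_r(Z),U_r),\\
Q(v,\eta)&=\frac1N\sum_{r=1}^N\EE\,\ell\big(v_r(\pi_\eta(U)),U_r\big).
\end{split}
\end{equation}
Note that $U_r$ has the distribution of $T_{r-1}$.

\subsection{Proof of Lemma \ref{smooth}}\label{p.smooth}

The function $\tau(d_v)$ is an average of the nondecreasing functions $\tau(d_{v,\eta})$, so $d_v$ is nondecreasing. Each denominator in \eqref{dv} contains at least two spacings. Thus $P_g$ is continuous on the set where at most one spacing vanishes, and if $g_j=0$ it is concentrated on $\{\pi_N=j\}$.

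Let $1\le j\le n$. As $t\uparrow y_j$ the rank of $t$ is $j$, and as $t\downarrow y_j$ it is $j+1$. In both cases $g$ has the same limit, with $g_j=0$. If $j\in J$, the two one-sided limits of $d_v$ agree by \eqref{pool}. In the same way $d_v(y;0+)=0$ if $0\in J$, and $d_v(y;1-)=1$ if $N\in J$. Hence $d_v\in\DD_J$.

Fix $F\in\FF$ and a dense $\eta$. The sequence $F(\eta)=(F(\eta_i))_i$ is dense. Unless $u=F(\eta_i)$, the inequality $\eta_i\le F^{-1}(u)$ is equivalent to $F(\eta_i)\le u$. So $\pi_\eta(Z)=\pi_{F(\eta)}(U)$ almost surely, and
\[
R(d_{v,\eta},F)=Q(v,F(\eta))\le\bar Q(v).
\]
Now average over an i.i.d.\ uniform $\eta$ and apply Jensen's inequality to $b\mapsto\Lambda(\tau^{-1}\circ b)$. This gives $R(d_v,F)\le\bar Q(v)$. \qed

\subsection{Proof of Lemma \ref{reduce}}\label{p.reduce}

A surjection between finite ordered sets is \emph{rigid} if its values make their first appearances in increasing order. Compositions of rigid surjections are rigid. We use the following result; see Solecki (2013) for this formulation.

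\medskip
\noindent\textbf{Dual Ramsey theorem} (Graham and Rothschild, 1971). \emph{Let $B$ be a nonempty finite ordered set, $m\ge|B|$ and $c\ge1$. There is an integer $\nu$ with the following property. For every colouring with $c$ colours of the rigid surjections $\{1,\ldots,\nu\}\to B$, there is a rigid surjection $p:\{1,\ldots,\nu\}\to\{1,\ldots,m\}$ such that the maps $q\circ p$, with $q:\{1,\ldots,m\}\to B$ a rigid surjection, all have the same colour.}
\medskip

For a surjection $f$ onto $\{0,\ldots,N\}$, let $\pi(f)\in\Pi_N$ list the values in order of first appearance. Viewing $\pi$ as the map $i\mapsto\pi_i$, we have $f=\pi(f)\circ q$ for a unique rigid $q$.

If $f$ has domain $\{1,\ldots,\nu\}$, define binary words $\omega^0,\ldots,\omega^{N+1}$ of length $\nu$ by
\[
\omega^r_\lambda=\II(f(\lambda)<r).
\]
They increase coordinatewise from $00\cdots0$ to $11\cdots1$. The words $\omega^j$ and $\omega^{j+1}$ first differ at the position where $j$ first appears in $f$. Given points $x_\omega$, $\omega\in\{0,1\}^\nu$, we write $x(f)=(x_{\omega^1},\ldots,x_{\omega^N})$.

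\medskip
\noindent\emph{Step 1: a set of points on which the constraints are visible.} We claim that, for any $\nu$ and $\epsilon>0$, there are points $x_\omega\in(0,1)$, strictly increasing in the lexicographic order, such that for every surjection $f:\{1,\ldots,\nu\}\to\{0,\ldots,N\}$:
\begin{enumerate}
\item[(i)] $x(f)$ is a Lebesgue point of $d_1,\ldots,d_N$;
\item[(ii)] if $\pi(f)_N=j\in J$, then $|d_{j+1}(x(f))-d_j(x(f))|\le\epsilon$.
\end{enumerate}

Let $\mathcal Y=\{0<y_1<\cdots<y_n<1\}$, with $y_0=0$ and $y_N=1$. Put $D_j(y)=d(y;y_j)$ for $1\le j\le n$, and $D_0=0$, $D_N=1$. Define
\[
o_\delta(y)=\max_{j\in J}\ \sup\{|d(y;t)-D_j(y)|:\ t\in(0,1),\ |t-y_j|\le\delta\}.
\]
This is measurable because $d$ is monotone in $t$. It tends to $0$ with $\delta$ for each $y$, because $d\in\DD_J$.

Fix $0<\zeta<\frac12(N+1)^{-\nu}$. We choose lengths $\delta_0=1,\delta_1,\ldots,\delta_\nu$ recursively. Given $\delta_{\mu-1}$, the theorems of Egorov and Lusin provide a compact set $\mathcal K_\mu\subset\mathcal Y$ on which $o_\delta\to0$ uniformly and all the $D_j$ are continuous, with
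\begin{equation}\label{small}
\operatorname{Leb}(\mathcal Y\setminus\mathcal K_\mu)\le\zeta\,(\delta_{\mu-1}/4)^n .
\end{equation}
Choose $0<\delta_\mu\le\delta_{\mu-1}/4$ so that $o_{\delta_\mu}\le\epsilon/3$ on $\mathcal K_\mu$, and so that $|D_j(y)-D_j(y')|\le\epsilon/3$ for all $j$ whenever $y,y'\in\mathcal K_\mu$ and $\|y-y'\|_\infty\le\delta_\mu$.

We now build random nested intervals, starting with $[0,1]$ for the empty word. A word of length $\mu\ge1$ receives an interval of length $\delta_\mu$. This lies in the left or right half of its parent's interval according as the last letter is $0$ or $1$. The two constant words receive $[0,\delta_\mu]$ and $[1-\delta_\mu,1]$. For every other word, the offset from the left end of the parent's interval is uniform over the permitted range, whose length is at least $\delta_{\mu-1}/4$. Finally, $x_\omega$ is placed at a uniform offset within the interval of $\omega\in\{0,1\}^\nu$. All offsets are independent.

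Almost surely, the points lie in $(0,1)$ and are strictly increasing. Each $x(f)$ has a density, so (i) also holds almost surely.

Fix $f$ with $\pi(f)_N=j\in J$, and let $\mu+1$ be the position at which $j$ first appears. Then $\mu\ge N$. The prefixes of length $\mu$ of $\omega^0,\ldots,\omega^{N+1}$ are all distinct, except that those of $\omega^j$ and $\omega^{j+1}$ coincide. Put $z=x(f)$, $z_0=0$ and $z_{N+1}=1$. It follows that $z_{j+1}-z_j\le\delta_\mu$.

Let $r\in\{j,j+1\}\cap\{1,\ldots,N\}$. The $n$ words defining $z_{-r}$ have distinct nonconstant prefixes of length $\mu$. Condition on all offsets except those of these $n$ prefixes. Each coordinate of $z_{-r}$ is then a constant plus its own uniform offset. So $z_{-r}$ has a density bounded by $(4/\delta_{\mu-1})^n$, and \eqref{small} gives $P(z_{-r}\notin\mathcal K_\mu)\le\zeta$.

Suppose that these one or two vectors $z_{-r}$ lie in $\mathcal K_\mu$. If $j=0$ or $j=N$, then (ii) follows from $o_{\delta_\mu}\le\epsilon/3$. If $1\le j\le n$, consecutive terms of
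\[
d_j(z),\quad D_j(z_{-j}),\quad D_j(z_{-(j+1)}),\quad d_{j+1}(z)
\]
differ by at most $\epsilon/3$, and (ii) follows again. The probability that (ii) fails for some $f$ is thus at most $2\zeta(N+1)^\nu<1$. This proves the claim.

\medskip
\noindent\emph{Step 2: extraction of a spacing rule.} Fix $m\ge N+2$. Take $\nu$ from the dual Ramsey theorem with $B=\{0,\ldots,N\}$ and $c=(m+1)^{N(N+1)!}$. Take points from Step 1 with this $\nu$ and $\epsilon=1/m$. Colour a rigid surjection $q:\{1,\ldots,\nu\}\to B$ by the array
\[
\big(\lfloor m\,d_r(x(\pi\circ q))\rfloor:\ 1\le r\le N,\ \pi\in\Pi_N\big),
\]
and let $p$ be given by the theorem. Fix a rigid surjection $q_0:\{1,\ldots,m\}\to B$ and put $v^m_r(\pi)=d_r(x(\pi\circ q_0\circ p))$. Then, for every surjection $\phi:\{1,\ldots,m\}\to B$ and every $r$,
\begin{equation}\label{homog}
\big|d_r(x(\phi\circ p))-v_r^m(\pi(\phi))\big|\le1/m .
\end{equation}
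By (ii), $v^m$ satisfies \eqref{pool} up to an error $1/m$.

Next let $\sigma\in\Pi_{N+1}$. Choose a surjection $\psi:\{1,\ldots,m\}\to\{0,\ldots,N+1\}$ whose values first appear in the order $\sigma$. The words $(\II(\psi(p(\lambda))<r))_\lambda$, $1\le r\le N+1$, give points $w_1<\cdots<w_{N+1}$. With $\psi^k=\psi-\II(\psi\ge k)$, we have $w_{-k}=x(\psi^k\circ p)$ and $\pi(\psi^k)=\sigma^k$. For $k<l$, let $y$ be $w$ with $w_k$ and $w_l$ deleted. Then
\[
d_k(w_{-l})=d(y;w_k)\le d(y;w_l)=d_{l-1}(w_{-k}).
\]
By \eqref{homog}, $v^m$ satisfies \eqref{mono} up to an error $2/m$. Hence $v^m$ converges, along a subsequence, to some $v\in\VV_J$.

\medskip
\noindent\emph{Step 3: comparison of risks.} Fix a dense sequence $\eta$, and take $m$, $p$ and the points $x_\omega$ as in Step 2. For $u\in(0,1)$ and small $h>0$, put
\[
\omega(u)_\lambda=\II(\eta_{p(\lambda)}\le u),\qquad G_h(u)=x_{\omega(u)}+hu .
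\]
The function $G_h$ is strictly increasing and piecewise linear, with slope $h$ and values in $(0,1)$. Apart from finitely many points, it is the quantile function of some $F_{m,h}\in\FF$, which is uniform on a finite union of intervals.

Let $E_m$ be the event that $\eta_1,\ldots,\eta_m$ visit all the cells of $U$. Then $P(E_m)\to1$. On $E_m$, let $\phi(i)$ be the label of the cell containing $\eta_i$. We have $\pi(\phi)=\pi_\eta(U)$, and $\eta_i\le U_r$ exactly when $\phi(i)<r$. Thus, applying $G_h$ to each coordinate,
\[
G_h(U)=x(\phi\circ p)+hU\qquad\text{on }E_m.
\]
The vector $U$ has a bounded density. So (i) gives $\EE|d_r(x(f)+hU)-d_r(x(f))|\to0$ as $h\to0$, for each of the finitely many $f$.

Let $U'$ be the order statistics of $n$ uniform variables, so that $G_h(U')$ is an ordered sample from $F_{m,h}$. Arguing as for \eqref{risk},
\[
\EE\int_0^1\big|d(G_h(U');G_h(u))-d_{v,\eta}(U';u)\big|\,du=\frac1N\sum_{r=1}^N\EE\big|d_r(G_h(U))-v_r(\pi_\eta(U))\big| .
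\]
By \eqref{homog}, the upper limit of the right side as $h\to0$ is at most
\[
1/m+\|v^m-v\|_\infty+P(E_m^c),
\]
which tends to $0$ along the subsequence. Any continuous $\Lambda$ is bounded and uniformly continuous on $\MM$. Therefore $R(d,F_{m,h})$ can be made arbitrarily close to $Q(v,\eta)$, and $Q(v,\eta)\le\sup_FR(d,F)$. Since $v$ does not depend on $\eta$ or $\Lambda$, the lemma follows. \qed

\subsection{Proof of Theorem \ref{main}}\label{p.main}

The set $\VV_J$ is compact, and it is nonempty by Lemma \ref{reduce}. Since $\Lambda$ is uniformly continuous, $Q(v,\eta)$ is continuous in $v$ uniformly in $\eta$. So $\bar Q$ attains its minimum on $\VV_J$. Lemma \ref{reduce} shows that no member of $\DD_J$ has maximum risk below this minimum, and Lemma \ref{smooth} shows that $d_v$ attains it. Finally, $\tau(d_{v,\eta})$ is linear in the variables $\tau(v_r(\pi))$, so $\bar Q$ is a supremum of convex functions of them. \qed

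\subsection{Proof of Corollary \ref{lower}}\label{p.lower}

The variable $\tau(T_i)$ has no atoms, so $b\mapsto\EE\rho(b-\tau(T_i))$ is differentiable, with derivative $\EE\rho'(b-\tau(T_i))$. This is negative at $\tau(0)$ and positive at $\tau(1)$. All minimizers of $\ell_i$ are therefore interior, which gives $\Delta_\pm>0$.

The ratio $\chi$ of the densities of $T_1$ and $T_0$ is strictly increasing. A common minimizer $a$ of $\ell_0$ and $\ell_1$ would satisfy
\[
\EE\big[\rho'(\tau(a)-\tau(T_0))\,\{\chi(T_0)-\chi(a)\}\big]=0 .
\]
The integrand is negative almost surely, so there is no such $a$, and $\Gamma>0$.

Let $d\in\DD_J$ and take $v$ from Lemma \ref{reduce}. If $\eta$ begins with $1,1-\frac1m,\ldots,\frac1m,0$, then $\pi_\eta(U)=(N,N-1,\ldots,0)$ with probability tending to one as $m\to\infty$. Reversing this initial segment gives $(0,1,\ldots,N)$. Moving its final term $0$ to the front gives $(0,N,N-1,\ldots,1)$. For each of these three orderings $\pi$, formula \eqref{risk} yields
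\begin{equation}\label{comb}
\sup_FR(d,F)\ge\bar Q(v)\ge\frac1N\sum_{r=1}^N\ell_{r-1}(v_r(\pi)).
\end{equation}
If $d$ is genuine, \eqref{pool} gives $v_1=0$ for the first ordering and $v_N=1$ for the second. If $d$ is continuous, it gives $v_1=v_2$ for the third. Bounding the other terms in \eqref{comb} by their minima gives the stated bounds. The last assertion follows because $d^*$ has constant risk $R^*$. \qed

\subsection{Proof of Theorem \ref{genuine}}\label{p.genuine}

We work on $\RR$. Let $A=\{Z_1+Z_N<0\}$. From the definition of $d^\flat$, we have $d^\flat_1(Z)=0$ on $A$ and $d^\flat_N(Z)=1$ on $A^c$. In all other cases $d_r^\flat(Z)=u^*_{r-1}$. Put
\[
e_-(u)=\ell(0,u)-\ell(u_0^*,u),\qquad e_+(u)=\ell(1,u)-\ell(u_n^*,u),
\]
so that $\EE e_-(U_1)=N\Delta_-$ and $\EE e_+(U_N)=N\Delta_+$. By \eqref{risk},
\begin{equation}\label{excess}
N\{R(d^\flat,F)-R^*\}=\EE[e_-(U_1)w_-(U_1)]+\EE[e_+(U_N)w_+(U_N)],
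\end{equation}
where
\begin{align*}
w_-(u)&=P(A\mid U_1=u)=\Big(1-\frac{1-F(-F^{-1}(u))}{1-u}\Big)_+^n,\\
w_+(u)&=P(A^c\mid U_N=u)=\Big(1-\frac{F(-F^{-1}(u))}{u}\Big)_+^n .
\end{align*}
These formulas show that $w_-$ is nonincreasing and $w_+$ is nondecreasing.

(a) The function $e_-$ is negative at $0$, strictly increasing on $[0,u_0^*]$, and positive on $[u_0^*,1]$. It changes sign once, from negative to positive, at some $c_-\in(0,1)$. Similarly, $e_+$ changes sign once, from positive to negative, at some $c_+\in(0,1)$. Hence $e_\pm(u)\{w_\pm(u)-w_\pm(c_\pm)\}\le0$, and \eqref{excess} gives
\[
R(d^\flat,F)-R^*\le w_-(c_-)\Delta_-+w_+(c_+)\Delta_+ .
\]
Put $t_\pm=F^{-1}(c_\pm)$. If $t_-+t_+\ge0$, then $F(-t_-)\le c_+$ and $w_-(c_-)\le c_+^n$. Otherwise $F(-t_+)\ge c_-$ and $w_+(c_+)\le(1-c_-)^n$. Both bounds are less than one and free of $F$. Since $w_\pm\le1$ and $\Delta_\pm>0$, part (a) follows.

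(b) For convex $\rho$, the function $e_-$ is nondecreasing and $e_+$ is nonincreasing. Chebyshev's covariance inequality, applied to each term of \eqref{excess}, gives
\[
R(d^\flat,F)-R^*\le P(A)\Delta_-+P(A^c)\Delta_+\le\max(\Delta_-,\Delta_+).
\]
Corollary \ref{lower} supplies the matching lower bound. \qed

\subsection{Proof of Theorem \ref{cvm}}\label{p.cvm}

The lower bounds are in Corollary \ref{lower}. By Lemma \ref{smooth}, it suffices to write \eqref{explicit} as $d_v$ with $v\in\VV_J$, and to show that $\bar Q(v)-R^*$ is at most $\Delta/2$ in (a) and at most $\Delta$ in (b). Put $M=n+2$.

\medskip
\noindent\emph{Step 1: the spacing rule.} For $\pi\in\Pi_N$, let $j(\pi)$ be the member of $J$ that comes last in $\pi$. Put $b_j=(j+s_j)/M$ and
\[
v_r(\pi)=\begin{cases}b_{j(\pi)}&\text{if }r\in\{j(\pi),j(\pi)+1\},\\ r/M&\text{otherwise.}\end{cases}
\]
Condition \eqref{pool} holds; in case (b), note that $b_0=0$ and $b_N=1$.

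We always have $b_{r-1}\le v_r\le b_r$, which gives \eqref{mono} for $l\ge k+2$. For $l=k+1$, observe that passing from $\sigma^{k+1}$ to $\sigma^k$ can only move label $k-1$ earlier and label $k$ later. Thus $j(\sigma^{k+1})=k$ implies $j(\sigma^k)=k$, and $j(\sigma^k)=k-1$ implies $j(\sigma^{k+1})=k-1$. Since $v_k$ takes only the values $b_{k-1}\le k/M\le b_k$, we get $v_k(\sigma^{k+1})\le v_k(\sigma^k)$. Hence $v\in\VV_J$.

The distribution $P_g$ is that of the ordering of independent exponential variables with rates $g_0,\ldots,g_N$. So $P_g(j(\pi)=j)=\theta_j$, and $d_v$ is given by \eqref{explicit}.

\medskip
\noindent\emph{Step 2: reduction to a finite inequality.} We add one more point and use exchangeability, a device familiar from conformal prediction (Vovk, Gammerman and Shafer, 2005). Let $V$ be uniform and independent of $U$, and put $h_r=Mv_r(\pi_\eta(U))-r$. Since $U_r=P(V<U_r\mid U)$ and $\Delta=1/(NM^2)$, formula \eqref{risk} gives
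\[
\frac{Q(v,\eta)-R^*}{\Delta}=\EE\sum_{r=1}^N\big[h_r^2+2h_r\{r-M\,\II(V<U_r)\}\big].
\]
Let $W$ be the ordered union of $U$ and $V$, and let $\sigma=\pi_\eta(W)\in\Pi_M$. The rank $k$ of $V$ is uniform on $\{1,\ldots,M\}$ and independent of $W$. Moreover $\pi_\eta(U)=\sigma^k$, and $V<U_r$ exactly when $k\le r$. If $j(\sigma^k)=j$, the only possibly nonzero $h_r$ are $h_j=s_j$ and $h_{j+1}=s_j-1$. (In case (b), the nonexistent terms $h_0$ and $h_M$ are zero by these formulas.) Therefore
\begin{equation}\label{S}
\frac{Q(v,\eta)-R^*}{\Delta}=\frac{\EE\,S(\sigma)}M,\qquad S(\sigma)=\sum_{k=1}^Mc\big(j(\sigma^k),k\big).
\end{equation}
Here, with $s_j=\frac12-\kappa_j$ and $q_j=\frac12+2\kappa_j^2$, the term $c(j,k)$ equals
\begin{align*}
\alpha_j&=q_j-1+\{4(N-j)+2\}\kappa_j&&\text{if }k\le j,\\
\beta_j&=q_j+N+2(N-2j)\kappa_j&&\text{if }k=j+1,\\
\gamma_j&=q_j-1-(4j+2)\kappa_j&&\text{if }k\ge j+2 .
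\end{align*}
Direct addition gives
\begin{equation}\label{identity}
j\alpha_j+\beta_j+(N-j)\gamma_j=Mq_j .
\end{equation}
We now bound $S(\sigma)$ for each $\sigma\in\Pi_M$.

\medskip
\noindent\emph{Step 3: part (a).} Here $\kappa_j=0$, so $\alpha_j=\gamma_j=-\frac12$ and $\beta_j=M-\frac12$. The $k$th term of $S(\sigma)$ is a $\beta$ only if $j(\sigma^k)=k-1$. This requires $k-1$ and $k$ to be the last two of the labels $1,\ldots,N$ in $\sigma$, which happens for at most one $k$. Hence $S(\sigma)\le M/2$, and \eqref{S} proves (a).

\medskip
\noindent\emph{Step 4: part (b).} We must show that $S(\sigma)\le M$. From \eqref{kappa}, we have $q_0=q_N=1$ and $q_j\le0.52$ otherwise. Also $\alpha_j=\gamma_{N-j}$, $\beta_j=\beta_{N-j}$, and
\begin{equation}\label{gamma}
\begin{gathered}
\gamma_0=-1,\qquad\gamma_1=-1.08,\qquad\gamma_{N-1}=0.4M-1.08,\\
\gamma_2=-0.6992\quad\text{and}\quad\gamma_{N-2}=0.08M-0.6992\qquad\text{if }N\ge5 .
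\end{gathered}
\end{equation}
All other $\gamma_j$ with $j\le N-1$ equal $-0.5$. These decimals are exact.

Let $j$ be the last label of $\sigma$ and $i$ the second last. The rule is symmetric under reflection, so we may assume $i<j\le M$. The terms of $S(\sigma)$ fall into three groups.
\begin{itemize}
\item For $k<j$, the last label of $\sigma^k$ is $j-1$. These terms add up to $(j-1)\alpha_{j-1}$.
\item For $k>j+1$, the last label is $j$. These terms add up to $(N-j)\gamma_j$, and there are none if $j\ge N$.
\item For $k\in\{j,j+1\}$ with $k\le M$, cell $j$ is merged with a cell that comes earlier. The last label of $\sigma^k$ is then $i$.
\end{itemize}

\emph{Suppose first that $i\le j-2$.} By \eqref{gamma}, $(N-l)\gamma_l\le0.4M$ for every $l\le N-1$. Since $\alpha_{j-1}=\gamma_{N-j+1}$, each of the first two groups contributes at most $0.4M$. If $j\le N$, then $i\le N-2$ and the third group contributes $2\gamma_i\le0.16M$. If $j=M$, the second group is empty and the third contributes $\gamma_i\le0.4M$. In both cases $S(\sigma)\le0.96M$.

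\emph{Suppose now that $i=j-1$.} If $j=M$, then $S(\sigma)=N\alpha_N+\beta_N=M$ by \eqref{identity}. If $j\le N$, the third group contributes $\beta_{j-1}+\gamma_{j-1}$, and \eqref{identity} gives
\[
S(\sigma)=Mq_{j-1}+(N-j)(\gamma_j-\gamma_{j-1}).
\]
For $j=1$ this is at most $M$, because $\gamma_1<\gamma_0$. For $2\le j\le N$ we have $q_{j-1}\le0.52$, so it suffices to bound the last term by $0.48M$. We read this off from \eqref{gamma}.
\begin{itemize}
\item For $j=N$ the term is zero.
\item For $j=N-1$ it is at most $0.4M$, since $\gamma_{N-2}\ge-1.08$.
\item For $j=N-2\ge2$ it equals $1.16$ if $N=4$, and it is at most $0.16M$ if $N\ge5$.
\item For $2\le j\le N-3$ it is at most $0.3808M$, since $\gamma_j-\gamma_{j-1}\le0.3808$.
\end{itemize}
Thus $S(\sigma)\le M$ for all $\sigma$. By \eqref{S}, $\bar Q(v)\le R^*+\Delta$, which proves (b). \qed

\end{document}
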